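# When Can Extended Physics-Informed Neural Networks (XPINNs) Do Without Flux Continuity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended physics-informed neural networks (XPINNs) couple their sub-nets by matching values and residuals on the interfaces. For a second-order equation this leaves the flux free, and the available error estimates add a derivative-matching term. We ask whether the original loss controls the error by itself. For the Poisson equation on a polyhedral decomposition, the answer depends on one number: the least degree $k$ of a nonzero continuous piecewise harmonic polynomial with zero boundary values.

We first prove matching prior bounds. In the two-layer tree-like space with sine activation, the worst $L^2$ error at zero training loss has exact order $n^{-k/d}$, where $n$ is the number of residual points per subdomain. We then prove a posterior criterion: for sine and tanh networks of any depth, the loss dominates the squared error at every fixed width if and only if $k=\infty$.

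For planar meshes in general position, $k$ is decided by Laman's edge count from rigidity theory, and the error is either of order $n^{-1/2}$ or at most $Ce^{-c\sqrt n}$. Cartesian decompositions have order $n^{-1}$ in every dimension. Almost every small tilt of their cuts restores nearly Lipschitz stability for sine networks of every depth.

## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a partial differential equation (PDE) by minimizing its residual at training points. Their domain decomposition variants assign one sub-net to each subdomain. Conservative PINNs [3] join the sub-nets by matching values and fluxes. XPINNs [4] match values and residuals instead, which makes sense for any equation, and flux matching is still described as optional for them [5].

Existing theory does not cover this choice. Hu, Jagtap, Karniadakis and Kawaguchi [1] bound the population residual and boundary losses of XPINNs through tree-like norms and matrix norms. They pass to the $L^2$ error by assuming a stability inequality (their Assumption 3.2). De Ryck, Jagtap and Mishra [6] prove a stability inequality for XPINNs, but it contains the jump of the gradient. There is a clear obstacle to removing that term: a continuous piecewise harmonic function that vanishes on the boundary is invisible to the original loss for the Poisson equation. Experiments are mixed. The original loss works in [4] and performs poorly on the Poisson problem in [1, Section 5.4], while [7] reports a strong dependence on the placement of the interface.

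In this paper, we determine when the original loss suffices. Sub-nets are analytic and bounded on all of $\mathbb R^d$, so a small residual on one subdomain makes the error nearly harmonic on a much larger ball. As in Liouville's theorem, its high-degree Taylor coefficients must then be small. Among all invisible functions, the piecewise polynomials of lowest degree therefore set the rate. Whether any exist is a question about the geometry of the decomposition. To our knowledge, the resulting bounds are the first error estimates for a second-order equation under the original XPINN loss.

Section 2 fixes the setting, Section 3 states the theorems, and Section 4 treats analytical examples. The appendices contain the proofs and a discussion of related work.

## 2 Preliminaries

### 2.1 PDE Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain. We consider
$$\Delta u^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega .$$
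The domain is decomposed into disjoint open polyhedral subdomains $\Omega_1,\dots,\Omega_N$, and $\Omega_0$ denotes the exterior. Their boundaries consist of finitely many *facets*. Each facet $F$ is a $(d-1)$-dimensional convex polytope separating two different sets $\Omega_i$ and $\Omega_j$.

For a tuple $v=(v_1,\dots,v_N)$ of functions, we set $v_0=0$ and write
$$[v]_F=v_i-v_j,\qquad \|v\|_{L^2}^2=\sum_{i=1}^N\|v_i\|_{L^2(\Omega_i)}^2 .$$

### 2.2 The XPINN Loss

An XPINN is a tuple $u$ of sub-nets, with errors $v_i=u_i-u^*$. Up to fixed positive weights, the population version of its loss [1, Section 2.2] is
$$R_D(v)=\sum_{i=1}^N\mathbb E_{\Omega_i}|\Delta v_i|^2+\sum_F\mathbb E_F|[v]_F|^2+\sum_{F\not\subset\partial\Omega}\mathbb E_F|[\Delta v]_F|^2 ,$$
where all expectations are uniform. The second sum contains the boundary loss and the solution continuity. The third is the residual continuity.

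The training set $S$ consists of $n=s^d$ points in each subdomain and $s^{d-1}$ points on each facet, all independent and uniform. The training loss $R_S$ replaces each expectation by its sample mean.

### 2.3 Neural Networks and Tree-Like Spaces

Let $\mathcal{NN}^L_{W,M}$ be the class of networks with $L-1$ hidden layers of width $W$ and all parameters in $[-M,M]$. The activation $\sigma$ is either $\sin$ or $\tanh$.

For networks of unlimited width we use the tree-like spaces $\mathcal W^L$ of [8], with the sine activation as in [1]. Their unit balls are
$$\mathcal B^1=\{w\cdot x+b:\ \|w\|_1+|b|\le1\},\qquad \mathcal B^{l+1}=\Big\{\int_{\mathcal B^l}\sin(\psi)\,d\mu(\psi):\ \|\mu\|\le1\Big\},$$
where $\mu$ is a signed measure. By induction, the elements of $\mathcal B^L$ are entire and uniformly bounded on each ball of $\mathbb C^d$. For $L\ge2$ they are bounded by $1$ on $\mathbb R^d$.

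**Definition 2.1 (Worst-case error).** For $L\ge2$ and $\varepsilon\ge0$, let
$$\mathcal E_L(S,\varepsilon)=\sup\{\|v\|_{L^2}:\ v_1,\dots,v_N\in\mathcal B^L,\ R_S(v)\le\varepsilon^2\}.$$

This quantity describes what a norm-based bound can certify. Suppose that $u^*$ agrees on each subdomain with a function of $\mathcal W^L$ norm at most $M$. Among XPINNs with sub-net norms at most $2M$ and training loss at most $M^2\varepsilon^2$, the worst error then lies between $M\mathcal E_L(S,\varepsilon)$ and $3M\mathcal E_L(S,\varepsilon)$.

### 2.4 Spurious Modes

**Definition 2.2 (Spurious degree).** A *spurious mode* is a nonzero tuple $p$ of harmonic polynomials such that $[p]_F=0$ on $F$ for every facet $F$. The *spurious degree* $k$ is the least value of $\max_i\deg p_i$ over all spurious modes. If there are none, then $k=\infty$.

A tuple of constants without jumps is zero, so $k\ge1$.

## 3 Theory

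Constants $c,C>0$ depend only on the decomposition and on $L$, unless stated otherwise. All bounds on $\mathcal E_L$ hold for every sufficiently large $s$, with probability at least $1-1/n$ over $S$, simultaneously for all sufficiently small $\varepsilon\ge0$. We write
$$\rho=\min\Big\{n^{1/d},\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\},$$
with $\rho=n^{1/d}$ when $\varepsilon=0$.

### 3.1 A Sharp Prior Error Bound (Theorem 3.1)

**Theorem 3.1.** *If $k<\infty$, then*
$$c\,\rho^{-k}\le\mathcal E_2(S,\varepsilon)\le C\rho^{-k},$$
*and the lower bound also holds for $\mathcal E_L$ at every depth $L\ge2$. If $k=\infty$, then for every $j$ there is a constant $C_j$ with $\mathcal E_2(S,\varepsilon)\le C_j\rho^{-j}$.*

Norm-bounded two-layer XPINNs therefore converge on every decomposition, although no flux is matched. When $k$ is finite, however, reducing the training loss improves the guarantee only logarithmically, and additional depth does not help.

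### 3.2 A Posterior $L^2$ Error Bound (Theorem 3.2)

The next result decides when the XPINN form of Assumption 3.2 in [1] holds on each fixed architecture.

**Theorem 3.2.** *Fix $L\ge2$, $M>0$ and $\sigma\in\{\sin,\tanh\}$. Then $k=\infty$ if and only if, for every width $W$, there is a constant $C_W$ such that*
$$\|u-u'\|_{L^2}^2\le C_W\,R_D(u-u')\qquad\text{for all }u,u'\in(\mathcal{NN}^L_{W,M})^N .$$

Here $C_W$ may depend on the whole architecture. When $k=\infty$, the triangle inequality gives, for any solution $u^*\in C^2(\overline\Omega)$,
$$\|u-u^*\|_{L^2}\le C_W'\Big(R_D(u-u^*)^{1/2}+\inf_{u'}\max_i\|u_i'-u^*\|_{C^2(\overline\Omega_i)}\Big).$$

### 3.3 Comparing Planar Decompositions (Theorem 3.3)

Let $d=2$, and let $G$ be a 2-connected plane graph. A straight-line drawing of $G$ defines a decomposition whose subdomains are the bounded faces and whose facets are the edges. "Almost every drawing" refers to Lebesgue measure on the positions of all vertices, including those on the boundary.

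Call $G$ *sparse* if every subgraph with $\nu\ge2$ vertices has at most $2\nu-3$ edges.

**Theorem 3.3.**

1. *If $G$ is not sparse, then every drawing has $k=1$, and $\mathcal E_2(S,\varepsilon)\asymp\rho^{-1}$.*
2. *If $G$ is sparse, then almost every drawing has $k=\infty$, and $\mathcal E_2(S,\varepsilon)\le Ce^{-c\rho}$.*

A triangulation with an interior vertex contains a wheel, so it is not sparse. Every quadrilateral mesh is sparse, because its graph is planar and bipartite. So is every mesh other than $K_4$ in which at most three edges meet at each vertex.

### 3.4 Comparing XPINN and PINN at Every Depth (Theorem 3.4)

Call an angle $\alpha$ *Diophantine* if $|\sin l\alpha|\ge c^{\,l}$ for some $c>0$ and all integers $l\ge1$. Almost every angle has this property, by the Borel–Cantelli lemma.

Partition $\{0,\dots,N\}$ into blocks, starting from singletons. Two blocks are *tied along a hyperplane $H$* if they are joined by a chain of blocks in which consecutive members share a facet lying in $H$. We may merge two blocks whenever they are tied along two hyperplanes that meet at a Diophantine angle. The decomposition is *reducible* if some sequence of merges puts $1,\dots,N$ into one block.

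**Theorem 3.4.** *A reducible decomposition has $k=\infty$. Moreover, for every $L\ge2$ and $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that*
$$\mathcal E_L(S,\varepsilon)\le C_\gamma\big(\varepsilon^{1-\gamma}+\exp(-n^{1/d}/\gamma)\big).$$

A PINN is the reducible case $N=1$. Thus reducible XPINNs satisfy a bound of the same form as a PINN, at any depth and with no dependence on the width.

## 4 Analytical Examples

### 4.1 Case where XPINN Converges Slowly

On a simplicial mesh with an interior vertex, the hat function of that vertex is a spurious mode. Hence $k=1$ and $\mathcal E_2(S,0)\asymp n^{-1/d}$.

Next, cut $(-1,1)^d$ into a Cartesian grid with at least two cells in each direction. The multilinear hat function of an interior vertex is harmonic on every cell, so $k\le d$. Conversely, given a spurious mode, take the lexicographically first cell with $p_i\ne0$. This polynomial vanishes on the $d$ hyperplanes containing the lower facets of the cell, so it is divisible by $d$ distinct linear factors. Therefore $k=d$, and $\mathcal E_2(S,0)\asymp n^{-1}$ in every dimension.

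### 4.2 Case where Flux Continuity Is Unnecessary

Keep the cube, and tilt each cutting hyperplane by an independent small random amount that has a density. Almost surely, every angle between a cut and another cut or a side of the cube is Diophantine.

We merge the cells into the block of the first cell, in lexicographic order. Each later cell shares a lower facet, lying in a cut, with an earlier cell. Consider its lower facet in any other direction. That facet is either shared with an earlier cell or lies in a side $\{x_a=-1\}$. In the second case, the cell is tied along that side to the first cell, through the exterior.

In both cases the merge is allowed. The decomposition is therefore reducible, and Theorem 3.4 applies.

### 4.3 Illustration of the Role of the Angle

Every finite order occurs. Consider an $r\times r$ grid of rhombi in $\mathbb C$, with edge vectors $1$ and $\zeta=e^{\mathrm i\alpha}$. Suppose that $\alpha=\pi a/b\in(0,\pi)$ in lowest terms, with $b\le r$. We show that $k=b$, so that $\mathcal E_2(S,0)\asymp n^{-b/2}$.

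On the first nonzero cell, a spurious mode vanishes on two lines meeting at angle $\alpha$. Its leading part $\operatorname{Im}(\xi z^l)$ must have $\xi$ real and $\sin l\alpha=0$. Hence $l\ge b$.

For the converse, let $Y(z)=\operatorname{Im}z^b$ on the sector $\{t+t'\zeta:t,t'\ge0\}$, and let $Y=0$ elsewhere. This function is continuous. Put $\nabla_wY(z)=Y(z)-Y(z-w)$ and $p=\nabla_1^b\nabla_\zeta^bY$. Then $p$ is a harmonic polynomial of degree at most $b$ on each cell, and it equals $\operatorname{Im}z^b$ on the first cell. It vanishes outside $0\le t,t'\le b$, because $\nabla_w^bz^b=b!\,w^b$ is real for $w=1$ and $w=\zeta$. Thus $p$ is a spurious mode.

## 5 Conclusion

For the Poisson equation, the geometry of the decomposition decides whether an XPINN needs flux continuity. Simplicial and Cartesian decompositions carry polynomial modes that limit the order of convergence. Generic sparse planar meshes and tilted grids carry none.

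Our bounds concern the worst network with a given norm and training loss, and they do not describe a particular optimizer. Their constants are not uniform near degenerate geometries. Two questions remain open: the exact rate for $L\ge3$ when $k$ is finite, and whether the bound of Theorem 3.4 holds for almost every drawing of every sparse graph.

## Appendix A. Preliminary: Polynomials and Random Points

For $m\ge1$, let $\mathcal P_m$ be the real polynomials of degree at most $m$. Let $\|q\|$ be the sum of the absolute values of the coefficients of $q$; this norm is submultiplicative. For a tuple, put
$$\|p\|=\max_i\|p_i\|,\qquad J(p)=\max_F\sup_F|[p]_F| .$$
We use four classical facts about $q\in\mathcal P_m$.

**(P1)** For a fixed compact set $K$ with nonempty interior, $C^{-m}\|q\|\le\sup_K|q|\le C^m\|q\|$. The same holds within a hyperplane. Differentiation, or composition with a fixed affine map, increases $\|q\|$ by a factor of at most $C^m$.

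**(P2)** For a convex body $K\subset\mathbb R^l$ and measurable $E\subset K$, the Remez inequality [9] states that $\sup_K|q|\le(4l|K|/|E|)^m\sup_E|q|$. Apply it to the convex hull of a subdomain or facet $X$. If $x$ is uniform in $X$ and $q\not\equiv0$ on $X$, we obtain
$$\mathbb P\Big(|q(x)|\le(ct)^m\sup_X|q|\Big)\le t\qquad(0<t<1).$$

**(P3)** There is a harmonic $h\in\mathcal P_m$ with $\|q-h\|\le C^m\|\Delta q\|$. Indeed, the harmonic function on the unit ball with boundary values $q$ belongs to $\mathcal P_m$ [10, Chapter 5]. The estimate follows from the maximum principle and (P1).

**(P4)** If $q$ is harmonic and $|q|\le2$ for $|x|\le r$, then its homogeneous part of degree $l\ge1$ has norm at most $(C/r)^l$. This is the interior derivative estimate for harmonic functions [11, Section 2.2].

**Lemma A.1.** *There are $c_0\in(0,1]$ and an integer $A\ge1$ such that, for large $s$, the following hold with probability at least $1-1/n$.*

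1. *For every subdomain or facet $X$, every $1\le m\le c_0s$ and every $q\in\mathcal P_m$, the quantity $\sup_X|q|$ is at most $C^m$ times the root mean square of $q$ over the points drawn in $X$.*
2. *For every $\psi\in C^2(\overline\Omega)$ there is $q\in\mathcal P_{As}$ that agrees with $\psi$ to second order at every training point and satisfies $\|q\|\le s^{As}\|\psi\|_{C^2(\overline\Omega)}$.*

*Proof.* (1) Let $l=\dim X$, so that $s^l$ points are drawn in $X$. The sets $\{x\in X:q(x)^2>t^2\}$ are positivity sets of polynomials of degree at most $2c_0s$. Their VC dimension is therefore at most $(3c_0s)^l$.

For small $c_0$, the Vapnik–Chervonenkis inequality [12] shows that all their empirical frequencies are within $1/4$ of their probabilities, except with probability $Ce^{-cs}$. By (P2) with $t=1/2$, at least a quarter of the points then satisfy $|q|\ge(c/2)^m\sup_X|q|$. This proves (1).

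(2) Let $S'$ be the facet points and $S''$ the subdomain points. Put $Z_x=S'\setminus\{x\}$ for $x\in S'$, and $Z_x=S\setminus\{x\}$ for $x\in S''$. Let $X$ be the set in which $x$ is drawn. Using only $Z_x$, choose $q_x\in\mathcal P_{Cs}$ that vanishes on $Z_x$ and has $\sup_X|q_x|=1$, as follows.

- For $x\in S''$, count dimensions, since $|Z_x|\le Cs^d$.
- For $x\in S'$, project the at most $Cs^{d-1}$ points of $Z_x$ orthogonally onto the hyperplane of $X$. Choose a nonzero polynomial on that hyperplane vanishing at their images, and compose it with the projection.

In both cases $\|q_x\|\le C^s$ by (P1). The point $x$ is independent of $Z_x$. Hence (P2), with $t=1/(2n|S|)$, gives $|q_x(x)|\ge s^{-Cs}$ for all $x$, except with probability $1/(2n)$.

Let $\beta(t)=10t^3-15t^4+6t^5$ and $\ell_x=\beta(q_x/q_x(x))$. To second order, $\ell_x$ equals $1$ at $x$ and $0$ on $Z_x$. Let $T_x\psi$ be the quadratic Taylor polynomial of $\psi$ at $x$, and set
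$$I'\psi=\sum_{x\in S'}\ell_x\,T_x\psi,\qquad I''\psi=\sum_{x\in S''}\ell_x\,T_x\psi .$$
Then $q=I'\psi+I''(\psi-I'\psi)$ has the required derivatives. Its degree is at most $Cs$, and its norm is at most $s^{Cs}\|\psi\|_{C^2}$. ∎

From now on, $S$ has both properties in Lemma A.1.

**Lemma A.2.** *Let $v_i\in\mathcal B^L$, $R_S(v)\le\varepsilon^2$ and $2\le m\le c_0s$. Let $P_i$ be the Taylor polynomial of $v_i$ at $0$ of degree $m$, and put $\eta_m=\max_i\|v_i-P_i\|_{C^2(\overline\Omega)}$. Then there is a tuple $h$ of harmonic polynomials of degree at most $m$ with*
$$\|P-h\|+J(h)\le C^m(\varepsilon+\eta_m).$$

*Proof.* The sample root mean squares of $\Delta P_i$ and $[P]_F$ are at most $\varepsilon+C\eta_m$. Lemma A.1(1) and (P1) bound $\|\Delta P_i\|$ and $J(P)$ by $C^m(\varepsilon+\eta_m)$. Now apply (P3) to each $P_i$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of the Upper Bounds in Theorem 3.1

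Let $v_i\in\mathcal B^2$ and $R_S(v)\le\varepsilon^2$. Set $m=\lfloor c_0\rho\rfloor$, which we may assume is large. Since $\rho\log\rho\le\log(1/\varepsilon)$, we have $\varepsilon\le m^{-m}$.

Every derivative of $v_i$ in unit directions is bounded by $1$ on $\mathbb R^d$. Taylor's theorem gives $\eta_m\le(C/m)^m$, as well as $|v_i-P_i|\le r^{m+1}/(m+1)!$ for $|x|\le r$. The tuple $h$ of Lemma A.2 therefore satisfies
$$J(h)\le(C/m)^m,\qquad \sup_{|x|\le r}|v_i-h_i|\le(C_1r/m)^m\quad(1\le r\le m),$$
with $C_1\ge1$. Since $|v_i|\le1$ on $\mathbb R^d$, it follows that $|h_i|\le2$ for $|x|\le m/C_1$.

For $1\le j\le m$, let $p$ be the part of $h$ of degree less than $j$. It is harmonic. By (P4), $|h_i-p_i|\le\sum_{l\ge j}(C/m)^l$ on $\overline\Omega$. Hence
$$\|v-p\|_{L^2}+J(p)\le(C/m)^j,\tag{1}$$
with $C$ independent of $j$.

If $j\le k$, then $J$ is a norm on the finite-dimensional space of harmonic tuples of degree less than $j$. So $\|p\|_{L^2}\le C_jJ(p)$, and (1) gives $\|v\|_{L^2}\le C_j\rho^{-j}$. When $m<j$, this bound holds trivially because $|v_i|\le1$. Take $j=k$ if $k$ is finite, and any $j$ otherwise. ∎

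### B.2 Proof of the Lower Bound in Theorem 3.1

We multiply a spurious mode by a band-limited window that is very flat on $\Omega$.

**Step 1: band-limited functions belong to $\mathcal W^L$.** Let $\|w\|_1\le1/2$. For every phase $\beta$, the function $\sin(w\cdot x+\beta)$ is a combination of $\sin(w\cdot x\pm\frac12)$, with coefficients of modulus at most $1/\sin1$. So its $\mathcal W^2$ norm is at most $3$.

Let $\Psi(t)$ be obtained by applying $\sin$ to $\frac13\sin t$ a total of $L-2$ times. Then $\Psi(w\cdot x+\beta)\in\mathcal B^L$. The function $\Psi$ is odd and has the sign of $\sin t$, so
$$\int_0^{2\pi}\Psi(t+\beta)\cos\beta\,d\beta=\kappa_L\sin t\qquad\text{with }\kappa_L>0 .$$
Thus $\|\sin(w\cdot x+\beta)\|_{\mathcal W^L}\le C$. By Fourier inversion, $\|\psi\|_{\mathcal W^L}\le C\|\hat\psi\|_{L^1}$ for every real $\psi$ whose Fourier transform is integrable and supported in $\{\|w\|_1\le1/2\}$.

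**Step 2: the window.** For an integer $m\ge1$, define
$$\Lambda(t)=\sum_{l=m}^{2m-1}\binom{2m-1}{l}t^l(1-t)^{2m-1-l},\qquad \chi(y)=\Lambda\Big(\frac{\sin^2y}{y^2}\Big),\qquad\Phi(y)=\int_1^2\chi(ty)\,dt .$$
The Fourier transform of $\Phi$ is supported in $[-8m,8m]$. The binomial formula gives $0\le\Lambda(t)\le\min\{1,(4t)^m\}$ on $[0,1]$. It also gives $|1-\Lambda(t)|\le(8|1-t|)^m$ for complex $t$ with $|1-t|\le1$. Therefore
$$0\le\chi(y)\le\min\{1,(2/|y|)^{2m}\}\quad(y\in\mathbb R),\qquad |1-\chi(y)|\le(8|y|^2)^m\quad(y\in\mathbb C,\ |y|\le1).$$

We have $y\Phi'(y)=2\chi(2y)-\chi(y)-\Phi(y)$, and the right side is $O(y^2)$ near $0$, uniformly in $m$. Hence
$$|\Phi(y)|+|\Phi'(y)|\le C\min\{1,(2/|y|)^{2m}\}.$$
For $0\le j\le m$, this gives $\|y^j\Phi\|_{H^1(\mathbb R)}\le C4^j$. By Cauchy–Schwarz, the Fourier transform of $y^j\Phi$ has $L^1$ norm at most $C4^j$.

Put $\phi(x)=\prod_{a=1}^d\Phi\big(x_a/(16dm)\big)$. Its spectrum lies in $\{\|w\|_1\le1/2\}$. Step 1, applied to each monomial, yields
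$$\|q\phi\|_{\mathcal W^L}\le C(64dm)^{\deg q}\|q\|\qquad(q\in\mathcal P_m).\tag{2}$$
On a fixed complex neighborhood of $\overline\Omega$ we have $|1-\phi|\le(C/m^2)^m$. For large $m$, Cauchy's estimates give
$$\|\phi-1\|_{C^2(\overline\Omega)}+\|1/\phi-1\|_{C^2(\overline\Omega)}\le m^{-m}.\tag{3}$$

**Step 3: the error.** Fix a spurious mode $p$ of degree $k$. Every term of the loss vanishes on $p$.

Suppose first that $\rho<s$. Take $m=\lceil2\rho\rceil$, so that $m^{-m}\le\varepsilon$ for small $\varepsilon$. Set $v_i=cm^{-k}p_i\phi$. For small $c$, inequality (2) gives $v_i\in\mathcal B^L$, and (3) gives $R_S(v)\le\varepsilon^2$.

Suppose next that $\rho=s$. Take $m=3As$, and let $q$ be given by Lemma A.1(2) for $\psi=1/\phi-1$. Then $\|q\|\le s^{As}m^{-3As}$, so $(64dm)^{As}\|q\|\to0$ as $s\to\infty$. Set
$$v_i=cm^{-k}p_i\,\phi\,(1+q).$$
By (2), $v_i\in\mathcal B^L$ for small $c$. The factor $\phi(1+q)$ agrees with $1$ to second order at every training point, so $R_S(v)=0$.

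In both cases the window is at least $1/2$ on $\Omega$. Hence $\|v\|_{L^2}\ge\frac c2m^{-k}\|p\|_{L^2}\ge c'\rho^{-k}$. ∎

### B.3 Proof of Theorem 3.2

Suppose that the inequality fails for some $W$. We construct a spurious mode.

Let $\vartheta$ collect the parameters of $u$ and $u'$. It ranges over a compact box $\Theta$. Write $v_\vartheta=u-u'$. Both $R_D(v_\vartheta)$ and $\|v_\vartheta\|_{L^2}^2$ are real analytic in $\vartheta$, so
$$Y=\{(\vartheta,t):\ \vartheta\in\Theta,\ t>0,\ R_D(v_\vartheta)<t\|v_\vartheta\|_{L^2}^2\}$$
is semianalytic. By compactness, its closure contains a point $(\vartheta_0,0)$.

The curve selection lemma [13] states that every point in the closure of a semianalytic set is the value at $\tau=0$ of an analytic curve that lies in the set for small $\tau>0$. Let $(\vartheta(\tau),t(\tau))$ be such a curve for $(\vartheta_0,0)$. Since $v_{\vartheta(\tau)}\ne0$ for $\tau>0$, there is a least $r\ge0$ for which the tuple
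$$p=\frac1{r!}\,\partial_\tau^r v_{\vartheta(\tau)}\Big|_{\tau=0}$$
is nonzero. Then $\tau^{-r}v_{\vartheta(\tau)}\to p$ in $C^2(\overline\Omega)$. As $t(\tau)\to0$, we get $R_D(p)=0$.

Each $p_i$ is real analytic on $\mathbb R^d$ and harmonic on $\Omega_i$, so it is harmonic on $\mathbb R^d$. The activation and each of its derivatives are bounded on $\mathbb R$, so the chain rule shows that $p_i$ grows at most polynomially. By Liouville's theorem, $p_i$ is a polynomial. Thus $p$ is a spurious mode and $k<\infty$.

Conversely, let $p$ be a spurious mode of degree $k$. Each $p_i$ is a linear combination of powers $(w\cdot x)^j$ with $0\le j\le k$. Choose $b\in(0,M)$ with $\sigma^{(j)}(b)\ne0$ for all such $j$. In $C^2(\overline\Omega)$,
$$\tau^{k+1-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(b+l\tau\,w\cdot x)=\tau^{k+1}\sigma^{(j)}(b)(w\cdot x)^j+O(\tau^{k+2}).$$
So there are two-layer networks of fixed width equal to $\tau^{k+1}p_i+O(\tau^{k+2})$, with parameters in $[-M,M]$ for small $\tau$. Each further layer $u\mapsto M\sigma(u)$ multiplies the leading term by $M$. The resulting tuple has $\|u\|_{L^2}\asymp\tau^{k+1}$ and $R_D(u)^{1/2}=O(\tau^{k+2})$. The inequality therefore fails with $u'=0$. ∎

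### B.4 Proof of Theorem 3.3

We begin with an estimate on small divisors.

**Lemma B.1.** *Let $Q\not\equiv0$ be a trigonometric polynomial on a torus, with $0\le Q\le1$. For almost every $\theta$ there is $C_\theta$ such that $\prod_{l=1}^jQ(l\theta)\ge C_\theta^{-j}$ for all $j\ge1$.*

*Proof.* The function $\psi=-\log Q$ is nonnegative and square integrable. Fix all variables except one, called $t$. For almost every such choice, $\psi$ is a constant minus a bounded number of terms $\log|e^{\mathrm it}-\zeta|$. The $l$-th Fourier coefficient of each term has modulus at most $1/(2|l|)$ for $l\ne0$. Parseval's identity, applied in each variable, gives
$$\sum_{\|\kappa\|_\infty\ge r}|\hat\psi(\kappa)|^2\le C/r\qquad(r\ge1).$$

For coprime positive integers $a,b$ and any integer $t\ge1$, it follows that
$$\big|\operatorname{Cov}\big(\psi(ta\theta),\psi(tb\theta)\big)\big|=\Big|\sum_{\kappa\ne0}\hat\psi(b\kappa)\overline{\hat\psi(a\kappa)}\Big|\le\frac C{\sqrt{ab}} .$$
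Thus $X_j=\sum_{l\le j}\psi(l\theta)$ has mean $j\,\mathbb E\psi$ and variance at most
$$C\sum_{t\le j}\Big(\sum_{a\le j/t}a^{-1/2}\Big)^2\le Cj\log(2j).$$
Chebyshev's inequality and the Borel–Cantelli lemma give $X_j=O(j)$ almost surely along powers of two. Since $X_j$ is nondecreasing, the same holds for all $j$. ∎

**Step 1: self-stresses.** Identify $\mathbb R^2$ with $\mathbb C$. Orient each edge $F$ from a vertex $a$ to a vertex $b$, and write $z_b-z_a=|F|e^{\mathrm i\theta_F}$. Take jumps as the left face minus the right face.

By planar duality, a family $(y_F)$ with values in a vector space is the family of jumps of a tuple if and only if it is a *circulation*, meaning that its signed sum at every vertex is zero. The tuple is then unique.

A *self-stress* is a real family $(\omega_F)$ for which $(\omega_Fe^{\mathrm i\theta_F})$ is a circulation. We use the theorem of Pollaczek-Geiringer and Laman [14, 15] in the following form (see [16]). If $G$ is not sparse, every drawing has a nonzero self-stress. If $G$ is sparse, the drawings with no nonzero self-stress form an open set $U$ of full measure.

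**Step 2: graphs that are not sparse.** Given a nonzero self-stress, put
$$y_F(z)=\omega_F\operatorname{Im}\big(e^{-\mathrm i\theta_F}(z-z_a)\big).$$
This affine function vanishes on $F$, and it is unchanged if $z_a$ is replaced by $z_b$. The signed sum of the $y_F$ at each vertex is therefore zero. So they are the jumps of a nonzero affine tuple, which is Maxwell's lifting [17]. Hence $k=1$, and Theorem 3.1 proves the first assertion.

**Step 3: all degrees at once.** Let $G$ be sparse, with edge set $E$. For an arbitrary family of angles $\theta=(\theta_F)$, define the real-linear map
$$T(\theta):\mathbb C^N\to\mathbb R^E,\qquad T(\theta)\xi=\big(\operatorname{Im}([\xi]_Fe^{\mathrm i\theta_F})\big)_F .$$
A vector $\xi$ is in its kernel exactly when $[\bar\xi]_F=\omega_Fe^{\mathrm i\theta_F}$ with real $\omega_F$. So $T(\theta)$ is injective at the angles of any drawing in $U$. In particular, $Q(\theta)=c\det\big(T(\theta)^\top T(\theta)\big)$ is a nonzero trigonometric polynomial. Choose $c>0$ so that $Q\le1$.

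The map from drawings to angles is a submersion on $U$. Indeed,
$$d\theta_F=|F|^{-1}\operatorname{Im}\big(e^{-\mathrm i\theta_F}(dz_b-dz_a)\big),$$
so a relation $\sum_F\lambda_Fd\theta_F=0$ yields the self-stress $\omega_F=\lambda_F/|F|$. Preimages of null sets are therefore null, and the angles of almost every drawing satisfy Lemma B.1.

Fix such a drawing. Since $T$ is bounded, $|\xi|\le CK_l|T(l\theta)\xi|$ for $l\ge1$, where
$$K_l=Q(l\theta)^{-1/2}\ge1,\qquad\prod_{l=1}^jK_l\le C^j .$$

**Step 4: a bound for harmonic tuples.** Write a harmonic tuple of degree at most $j$ as
$$p_i=\sum_{l=0}^j\frac{\operatorname{Im}(\xi_{l,i}z^l)}{l!},$$
with $\xi_l\in\mathbb C^N$ and $\xi_0$ purely imaginary. The $l$-th derivative of $[p]_F$ along $F$ at $z_a$ equals
$$\sum_{l'=l}^j\frac{\operatorname{Im}\big([\xi_{l'}]_F\,e^{\mathrm il\theta_F}z_a^{\,l'-l}\big)}{(l'-l)!}.$$
By (P1), its modulus is at most $\delta=j!\,C^jJ(p)$. The term $l'=l$ is the $F$-th entry of $T(l\theta)\xi_l$. Hence, for $l\ge1$,
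$$|\xi_l|\le CK_l\Big(\delta+\max_{l'>l}|\xi_{l'}|\Big).$$
The same holds for $l=0$ with $K_0=1$, since a tuple of constants is controlled by its jumps. Downward induction on $l$ gives
$$\|p\|_{L^2}\le C^jj!\,J(p).$$

Thus $k=\infty$. Combining this inequality with (1) gives $\mathcal E_2(S,\varepsilon)\le(C_2j/m)^j$ for $1\le j\le m$, where $m=\lfloor c_0\rho\rfloor$ and $C_2\ge1$. The choice $j=\lfloor m/(3C_2)\rfloor$ proves the second assertion. ∎

### B.5 Proof of Theorem 3.4

**Lemma B.2.** *Let $F$ and $F'$ be facets whose hyperplanes $H$ and $H'$ meet at a Diophantine angle $\alpha$. Every harmonic $q\in\mathcal P_m$ satisfies $\|q\|\le C^m\sup_{F\cup F'}|q|$.*

*Proof.* Put $\delta=\sup_{F\cup F'}|q|$. After a rigid motion, $H=\{x_2=0\}$ and $H\cap H'=\{x_1=x_2=0\}$. Let $\iota$ and $\iota'$ be the reflections in $H$ and $H'$. Since $q$ is harmonic,
$$q+q\circ\iota=2\sum_{l\ge0}\frac{(-1)^lx_2^{2l}}{(2l)!}\,\Delta_H^l(q|_H),$$
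where $\Delta_H$ is the Laplacian of $H$. Each application of $\Delta_H$ multiplies the norm by at most $m^2$. So $\|q+q\circ\iota\|\le2e^m\|q|_H\|\le C^m\delta$. The same bound holds for $\iota'$.

Expand $q=\sum_{|l|\le m}q_le^{\mathrm il\varphi}$ in the polar angle $\varphi$ of $(x_1,x_2)$. The two reflections send $\varphi$ to $-\varphi$ and to $2\alpha-\varphi$. Taking Fourier coefficients gives, on the unit ball,
$$|q_l+q_{-l}|+|q_l+e^{-2\mathrm il\alpha}q_{-l}|\le C^m\delta .$$
This bounds $q_0$. For $l\ne0$, subtraction bounds $|\sin l\alpha|\,|q_{-l}|$. The Diophantine condition and (P1) finish the proof. ∎

Let $h$ be a harmonic tuple of degree at most $m$. We show by induction over the merges that $\|h_i-h_j\|\le C^mJ(h)$ whenever $i$ and $j$ lie in the same block.

Suppose that the blocks of $i$ and $j$ are tied along $H$. Then $h_i-h_j$ is a sum of differences within blocks and of jumps across facets lying in $H$. By the induction hypothesis and (P1) within $H$, its modulus is at most $C^mJ(h)$ on any facet in $H$. A merge provides two such hyperplanes, so Lemma B.2 completes the induction step.

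At the end, $1,\dots,N$ lie in one block. The boundary jumps then give $|h_1|\le C^mJ(h)$ on $\partial\Omega$. The maximum principle and (P1) yield
$$\|h\|\le C^mJ(h),$$
and in particular $k=\infty$.

Now let $v_i\in\mathcal B^L$ and $R_S(v)\le\varepsilon^2$. By Lemma A.2, there is a constant $\kappa$ with
$$\|v\|_{L^2}\le e^{\kappa m}(\varepsilon+\eta_m)\qquad(2\le m\le c_0s).$$
The family $\mathcal B^L$ is uniformly bounded on every complex ball, so Cauchy's estimates give $\eta_m\le C_Ke^{-Km}$ for every $K>\kappa$. Choose $m=\lfloor\min\{c_0s,K^{-1}\log(1/\varepsilon)\}\rfloor$. Then
$$\|v\|_{L^2}\le C_Ke^{-(K-\kappa)m}\le C_K'\big(\varepsilon^{1-\kappa/K}+e^{-(K-\kappa)c_0s}\big).$$
If $m<2$, this holds trivially because $|v_i|\le1$. Taking $K$ large in terms of $\gamma$ proves the theorem. ∎

## Appendix C. Related Work

**Theory on XPINNs.** The closest results are [1], which supplies the function classes and the stability assumption, and [6], which proves stability with a gradient-jump term. Spurious modes of variational PINNs are discussed in [18]. Those arise from testing against finitely many functions, whereas ours remain invisible to the population loss.

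**Splines and rigidity.** Piecewise harmonic functions appear as harmonic splines [19] and harmonic finite elements [20]. The link between piecewise affine functions and self-stresses goes back to Maxwell [17]. The independence of edge directions used in B.4 belongs to the theory of parallel redrawings [16]. What B.4 adds is that degree $l$ is governed by the same system with all angles multiplied by $l$, so that one edge count controls every degree.

**Tools.** Several ingredients of the proofs are known:

- Extrapolating analytic functions by polynomial truncation is classical; see [21].
- Lemma A.1(1) follows the small-ball method [22].
- The polynomial $\Lambda$ is the maximally flat filter of wavelet theory [23].
- Finite differences of an activation are the standard way to produce monomials [24].
- Lemma B.1 uses a second-moment argument in the manner of Gál and Koksma [25].
- Uniqueness from two hyperplanes at an irrational angle follows from Schwarz reflection [26]. Lemma B.2 is a quantitative form for polynomials.
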